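# Exponential Convergence of Classification Errors with SGD and Random Features: The Exact Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic gradient descent (SGD) on finitely many random features has an exponentially small excess classification error under the strong low-noise condition. The known guarantee requires the Bayes rule to lie in the reproducing kernel Hilbert space, and its number of features grows at least like the twentieth power of the inverse margin. We determine how many features are really needed. Let $m$ be the margin, $p$ the interpolation exponent of the kernel, and $s\le 1$ the regularity of the Bayes rule, where $s=1$ is the well-specified case. For $s>p$, we prove that $O(m^{-2/(s-p)}\log(1/\xi))$ features give exponential convergence with confidence $1-\xi$. Below a constant fraction of this number, every learner that works with the features has worst-case error at least of order $1/t$ after $t$ samples. For $s\le p$, no finite number suffices. With the minimal number of features, the iterates of SGD also attain the best exponent available to any learner with access to the raw inputs.

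## 1 Introduction

Random features (Rahimi and Recht, 2008) turn a kernel method into a linear model of dimension $O(M)$, which SGD can fit in one pass. For the excess loss to vanish, $M$ must generally grow with the sample size (Rudi and Rosasco, 2017; Carratino et al., 2018).

Classification only asks for the correct sign. When the label probabilities stay away from $1/2$, the excess classification error can decay exponentially (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007), and kernel SGD has this property (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019). Yashima, Nitanda and Suzuki (2021) showed that a fixed number of random features preserves it. For a Bayes rule in the RKHS with margin $m$ and a small regularization parameter $\lambda$, their Theorem 3 needs at least of order $\lambda^{-6}m^{-8}$ features and gives the rate $\exp(-c\lambda^2m^2t)$.

In this paper we replace both quantities by their optimal values, and we allow the Bayes rule to lie outside the RKHS.

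**Remark.** The closest later result is due to Yamasaki and Sonoda (2021). For the squared loss and a Gaussian kernel, they obtain an exponent of order about $m^4$ with very few features. Those features come from a data-dependent leverage distribution (Bach, 2017). We study ordinary, data-independent features, and our exponent for the Gaussian kernel is about $m^2$. Exponential rates without random features have been extended to other losses and output spaces (Cabannes et al., 2021; Vigogna et al., 2022; Cabannes and Vigogna, 2023). Misspecified regression with random features is treated by Lanthaler and Nelsen (2023) and Wang (2026). We know of no earlier lower bound on the number of features needed for an exponential rate.

**Our Contributions.**

- We prove exponential convergence with $M\asymp m^{-2/(s-p)}\log(1/\xi)$ for all $s>p$ (Theorem 3).
- We prove that this number is necessary for every learner based on the features, and that the condition $s>p$ is necessary too (Theorem 4).
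- We show that these features suffice for the minimax exponent $m^{2s/(s-p)}$. The usual averaged iterate attains it when $s+p\ge1$, which includes every well-specified problem. A vote among the iterates attains it in all cases.

The table gives the orders for $s=1$. The first row uses $\lambda\asymp m^{2/(1-p)}$, the value supplied by the argument for Lemma 3 of Yashima et al. (2021).

| | Features | Exponent per sample | Starting time |
|---|---|---|---|
| Yashima et al. (2021) | $m^{-8-12/(1-p)}$ | $m^{2+4/(1-p)}$ | $m^{-2-4/(1-p)}$ |
| Theorem 3 | $m^{-2/(1-p)}$ | $m^{2/(1-p)}$ | $m^{-4/(1-p)}$ |
| Best possible (Theorem 4) | $m^{-2/(1-p)}$ | $m^{2/(1-p)}$ | not determined |

## 2 Problem Setting

### 2.1 Binary Classification Problem

Let $(X,Y)\sim\rho$ take values in $\mathcal X\times\{-1,1\}$, and let $\rho_{\mathcal X}$ be the law of $X$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\rho_{\mathcal X}$, and $|\cdot|$ is the Euclidean norm. With $\operatorname{sgn}(0)=-1$, the excess classification error of $g:\mathcal X\to\mathbb R$ is
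$$\mathcal E(g)=\mathbb P(\operatorname{sgn}g(X)\ne Y)-\inf_f\mathbb P(\operatorname{sgn}f(X)\ne Y).$$
For a surrogate loss $l$, put $\ell_x(\zeta)=\mathbb E[l(\zeta,Y)\mid X=x]$ and $\mathcal L(g)=\mathbb E\,\ell_X(g(X))$. Throughout, the Bayes rule $g_*$ is a measurable function such that $g_*(x)$ minimizes $\ell_x$ for almost every $x$. For the logistic loss this means $\rho(1|x)=\sigma(g_*(x))$, where $\sigma(\zeta)=1/(1+e^{-\zeta})$.

### 2.2 Kernel Methods and Random Features

We consider kernels
$$k(x,x')=\int_\Omega\varphi(x,\omega)\cdot\varphi(x',\omega)\,d\tau(\omega),$$
where $\tau$ is a probability measure and $\varphi$ takes values in a Euclidean space. Random Fourier features correspond to $\varphi(x,\omega)=(\cos\omega^\top x,\sin\omega^\top x)$. The RKHS $\mathcal H$ consists of the functions $\int\beta(\omega)\cdot\varphi(\cdot,\omega)\,d\tau(\omega)$. The norm of such a function is the least $\|\beta\|_{L^2(\tau)}$ among its representations.

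For independent $\omega_1,\dots,\omega_M\sim\tau$, define
$$\Phi(x)=M^{-1/2}(\varphi(x,\omega_i))_{i\le M},\qquad g_w=w\cdot\Phi,\qquad k_M(x,x')=\Phi(x)\cdot\Phi(x').$$
Let $\mathcal H_M^+$ be the RKHS of $k+k_M$, with norm $\|\cdot\|_+$. For $f\in\mathcal H$ we have $\|f+g_w\|_+\le\|f\|_{\mathcal H}+|w|$.

### 2.3 Averaged Stochastic Gradient Descent

We use the algorithm of Yashima et al. (2021), started at zero.

> **Algorithm 1.** The inputs are $M$, $\lambda>0$, $\gamma\ge1$ and $t$.
>
> 1. Draw $\omega_1,\dots,\omega_M$ and set $w_1=0$.
> 2. For $j=1,\dots,t$, draw $(x_j,y_j)\sim\rho$ and set
> $$w_{j+1}=w_j-\frac{2}{\lambda(\gamma+j)}\Big(\partial_\zeta l(g_{w_j}(x_j),y_j)\Phi(x_j)+\lambda w_j\Big).$$
> 3. Return $\bar g_{t+1}=\sum_{j=1}^{t+1}\alpha_jg_{w_j}$, where $\alpha_j=\frac{2(\gamma+j-1)}{(2\gamma+t)(t+1)}$.

**Computational Complexity.** The average can be maintained recursively, so the algorithm takes $O(Mt)$ time and $O(M)$ memory. We will also consider the vote $\hat g_{t+1}=\sum_j\alpha_j\operatorname{sgn}g_{w_j}$, which requires storing the iterates.

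## 3 Error Analysis of Random Features

Fix $\xi\in(0,1/2)$ and write $u=\log(3/\xi)$.

### 3.1 Error Analysis for Population Risk Minimizers

Our first three assumptions are also made by Yashima et al. (2021).

**Assumption 1.** For each $y$, the function $l(\cdot,y)$ is nonnegative, convex and $G$-Lipschitz, and its derivative is $L$-Lipschitz.

**Assumption 2.** $|\varphi(x,\omega)|\le R$ for all $x$ and $\omega$.

**Assumption 3.** There are $p\in[0,1)$ and $C>0$ such that, with probability at least $1-\xi$ over the $M$ features,
$$\|f\|_\infty\le C\|f\|_+^p\|f\|_2^{1-p}\qquad\text{for all }f\in\mathcal H_M^+.$$

Let $g_\lambda$ minimize $\mathcal L(g)+\frac\lambda2\|g\|_{\mathcal H}^2$ over $\mathcal H$. Let $w_\lambda$ minimize $F(w)=\mathcal L(g_w)+\frac\lambda2|w|^2$, and put $g_{M,\lambda}=g_{w_\lambda}$.

**Theorem 1.**

(a) Under Assumption 2, let $\|f\|_{\mathcal H}\le D$. With probability at least $1-\xi$, there is $\tilde w$ such that
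$$|\tilde w|\le2D,\qquad\|g_{\tilde w}-f\|_2\le5RD\sqrt{u/M}.$$

(b) Under Assumptions 1–3, let $\|g_*\|_{\mathcal H}\le B$ and $M\ge LR^2u/\lambda$. With probability at least $1-2\xi$,
$$\|g_{M,\lambda}-g_\lambda\|_\infty\le5CB\Big(\frac{R^2u}{M}\Big)^{(1-p)/2}+\frac52R^2B\sqrt{\frac{Lu}{\lambda M}}.$$

The proof is in Appendix B.

**Comparison to Previous Results.** Part (a) is the truncated Monte Carlo construction of Lanthaler and Nelsen (2023), which we prove for completeness. Part (b) is a stability estimate in the spirit of Christmann et al. (2018). It improves the rate $M^{-\min\{(1-p)/4,\,1/8\}}$ in Theorem 1 of Yashima et al. (2021).

The proof of their Theorem 3 uses the size of $M$ only to ensure $\|g_{M,\lambda}-g_\lambda\|_\infty\le m/4$, where $m\le RB$ is the margin. That theorem therefore holds with the same hypotheses and the same $\lambda$ as soon as
$$M\ge R^2u\max\Big\{\Big(\frac{40CB}{m}\Big)^{2/(1-p)},\ \frac{400LR^2B^2}{\lambda m^2}\Big\}.\tag{1}$$
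This is not yet optimal. In Section 4 we bypass $g_\lambda$ and compare the iterates directly with $g_*$.

### 3.2 Further Analysis for Gaussian Kernels

For Gaussian kernels, Yashima et al. (2021, Theorem 2) verify Assumption 3 with $C$ polynomial in $1/\xi$. Using Gaussian concentration in their argument removes this dependence (Appendix C).

**Theorem 2.** Let $\rho_{\mathcal X}$ be concentrated on a bounded open subset of $\mathbb R^d$ that satisfies the cone condition, and let it have a density bounded away from zero there. Consider random Fourier features of a Gaussian kernel. For every integer $\nu>d/2$ and every $M\ge u^\nu$, Assumption 3 holds with $p=d/(2\nu)$ and with $C$ independent of $M$ and $\xi$.

## 4 Main Result

We need three conditions on the Bayes rule. The first is a standard approximation condition that replaces $g_*\in\mathcal H$.

**Assumption 4.** There are $s\in(0,1]$ and $B>0$ such that $\|g_*\|_\infty\le B$ and, for each $\lambda\in(0,1]$, some $f_\lambda\in\mathcal H$ satisfies
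$$\|f_\lambda-g_*\|_2^2+\lambda\|f_\lambda\|_{\mathcal H}^2\le B^2\lambda^s.$$

If $g_*\in\mathcal H$, this holds with $s=1$ and $B=\max\{1,R\}\|g_*\|_{\mathcal H}$. The second condition is the strong low-noise condition, expressed through $g_*$.

**Assumption 5.** For some $m\in(0,1]$, almost surely $g_*(X)\operatorname{sgn}(\rho(1|X)-1/2)\ge m$.

For the logistic loss, $|\rho(1|X)-1/2|\ge\delta$ implies this with $m=\min\{1,4\delta\}$. The third condition is local quadratic growth.

**Assumption 6.** There is $\kappa>0$ such that, for almost every $x$,
$$\ell_x(\zeta)-\ell_x(g_*(x))\ge\kappa(\zeta-g_*(x))^2\qquad\text{whenever }|\zeta-g_*(x)|\le1.$$

For the logistic loss this is automatic, with $\kappa=e^{-B-1}/8$. More generally, it follows from the local strong convexity that Yashima et al. (2021) assume in order to make $\lambda$ explicit. The bound (1) does not need it.

**Theorem 3.** Suppose that Assumptions 1–6 hold with $s>p$. There are $c_0,c_1>0$, depending only on $l,\kappa,R,C,B,p,s$, with the following property. Let
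$$0<\lambda\le c_0\,m^{2/(s-p)},\qquad M\ge\frac1\lambda\log\frac3\xi.$$
Then, with probability at least $1-2\xi$ over the features, for all $t\ge\max\{\gamma,\lambda^{-1-s}\}$,
$$\mathbb E\,\mathcal E(\bar g_{t+1})\le2\exp\big(-c_1\lambda^{\max\{s,1-p\}}\,t\big),\qquad \mathbb E\,\mathcal E(\hat g_{t+1})\le2\exp\big(-c_1\lambda^{s}\,t\big).$$
The expectations are over the training samples.

The proof, in Appendix D, starts from a deterministic regret bound. A one-sided exponential moment inequality turns it into a bound on a truncated distance between the iterates and $g_*$. We then apply Assumption 3 to each iterate separately, which controls the occasional very large iterate without a projection step.

**Dependence on $\lambda$.** For $s=1$ the exponent is of order $\lambda$, compared with $\lambda^2m^2$ in the earlier theorem. The gain arises because the fluctuations are controlled by the curvature of the loss, which does not vanish with $\lambda$. The strong convexity of the regularizer is used only in the regret bound, and this bound sets the starting time.

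**Corollary 1.** In the setting of Theorem 2, use the logistic loss. Suppose that $\|g_*\|_{\mathcal H}\le B$ and $|\rho(1|X)-1/2|\ge\delta$ almost surely. For every $\varsigma>0$ there are $c,c',\nu>0$, independent of $\delta$ and $\xi$, such that $\lambda=c\delta^{2+\varsigma}$ and $M\ge\max\{u/\lambda,u^\nu\}$ give, with probability at least $1-2\xi$,
$$\mathbb E\,\mathcal E(\bar g_{t+1})\le2\exp(-c'\delta^{2+\varsigma}t)\qquad\text{for all }t\ge\max\{\gamma,\lambda^{-2}\}.$$

**Computational Viewpoint.** Corollary 1 of Yashima et al. (2021) takes $\lambda\asymp\delta^3$ and $M\asymp\delta^{-26}\xi^{-2}\log(1/\xi)$, and its exponent is of order $\delta^8$. At fixed confidence, it reaches excess error $\epsilon$ in time $O(\delta^{-34}\log(1/\epsilon))$. Up to arbitrarily small powers of $\delta$, our corollary gives time $O(\delta^{-6}+\delta^{-4}\log(1/\epsilon))$ and memory $O(\delta^{-2})$.

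## 5 Lower Bounds

Fix the logistic loss, $p\in[0,1)$ and $s\in(0,1]$. Let $\mathcal P_m$ be the class of problems $(\rho,\varphi,\tau)$ that satisfy Assumptions 2–6 with $R=2$, $C=B=3$ and margin $m$, where Assumption 3 is required to hold surely for every $M$. The constants of Theorem 3 are uniform over these classes.

A *feature-based learner* is any procedure, possibly randomized, that sees the training data only through $(\Phi(x_j),y_j)_{j\le t}$. It may know $\varphi$, $\tau$, $\rho_{\mathcal X}$ and the $\omega_i$. It may use any loss and return any classifier.

**Theorem 4.** Let $m\le1/10$. Suppose either that $s>p$ and
$$M\le\tfrac12\,m^{-2/(s-p)}\log\frac1{2\xi},$$
or that $s\le p$ and $M$ is arbitrary.

(a) For all sufficiently large $t$ and every feature-based learner with output $h_t$, there is a problem in $\mathcal P_m$ on which, with probability at least $\xi$ over the features,
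$$\mathbb E\,\mathcal E(h_t)\ge\frac1{10\,m\,t}.$$

(b) There is a single problem in $\mathcal P_m$ on which, with probability at least $\xi$, Algorithm 1 satisfies $\liminf_{t\to\infty}\mathbb E\,\mathcal E(\bar g_{t+1})>0$ for every $\lambda>0$ and $\gamma\ge1$.

(c) If $s>p$, there is $a_m>0$ such that every learner, even one that sees the raw inputs, satisfies for all $t$
$$\sup_{\mathcal P_m}\mathbb E\,\mathcal E(h_t)\ge a_m\exp\big(-m^{2s/(s-p)}\,t\big).$$

Take $\lambda=c_0m^{2/(s-p)}$ in Theorem 3 and let $\xi\le1/4$. Part (a) shows that the number of features is optimal up to a constant, jointly in the margin and the confidence. Part (c) shows that the exponent $\lambda^s$ is optimal up to a constant.

The construction (Appendix E) contains a point of very small mass. Its label can be inferred from the rest of the distribution, but the relevant coordinate of the input is visible only to a rare feature. A learner that misses this feature has to wait for samples at the point itself.

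## 6 Conclusion

For $s>p$, uniform exponential convergence with random features sets in at $M\asymp m^{-2/(s-p)}\log(1/\xi)$. Plain SGD works at this threshold, and neither more features nor access to the raw inputs can improve the order of the exponent that its iterates attain.

The lower bounds concern the worst case under our assumptions, so particular kernels may need fewer features. We have not determined the optimal starting time, nor whether the vote can be replaced by the average when $s+p<1$.

# Appendix

## A Useful Propositions

**Proposition 1** (Smale and Zhou, 2007, Lemma 2). Let $S_1,\dots,S_M$ be i.i.d. in a Hilbert space, with $\|S_1\|\le K$ and $\mathbb E\|S_1\|^2\le v^2$. With probability at least $1-2e^{-u}$,
$$\Big\|\frac1M\sum_iS_i-\mathbb ES_1\Big\|\le\frac{2Ku}M+v\sqrt{\frac{2u}M}.$$

**Proposition 2** (Pinsker and Bretagnolle–Huber inequalities; see Tsybakov, 2009, Chapter 2). For probability measures $P,P'$ and any event $A$,
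$$P(A)+P'(A^c)\ge\max\Big\{1-\sqrt{\mathrm{KL}(P\|P')/2},\ \tfrac12e^{-\mathrm{KL}(P\|P')}\Big\}.$$

The next statement is a pathwise form of the argument of Lacoste-Julien et al. (2012). Put $n=t+1$ and draw one extra sample $(x_n,y_n)$ for the analysis.

**Proposition 3.** Let $F_j(w)=l(g_w(x_j),y_j)+\frac\lambda2|w|^2$. Under Assumptions 1 and 2, for every $w$,
$$\sum_{j=1}^n\alpha_j\big(F_j(w_j)-F_j(w)\big)\le\frac{\lambda\gamma^2|w|^2}{2n^2}+\frac{8G^2R^2}{\lambda n}.$$
Moreover, $\alpha_j\le2/n$ for all $j$.

*Proof.* Let $a_j=\gamma+j-1$ and $A=\sum_{j\le n}a_j$. Then $\alpha_j=a_j/A$ and $A\ge na_n/2\ge n^2/2$, which gives $\alpha_j\le2/n$.

The step sizes are at most $1/\lambda$. By induction $|w_j|\le GR/\lambda$, so $|\nabla F_j(w_j)|\le2GR$. Put $e_j=w_j-w$. Strong convexity and the update rule give
$$F_j(w_j)-F_j(w)\le\nabla F_j(w_j)\cdot e_j-\frac\lambda2|e_j|^2\le\frac\lambda4\big[(a_j-1)|e_j|^2-(a_j+1)|e_{j+1}|^2\big]+\frac{4G^2R^2}{\lambda(a_j+1)}.$$
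Multiply by $a_j$ and sum. The bracketed terms telescope, so the sum is at most $\lambda\gamma^2|w|^2/4+4nG^2R^2/\lambda$. Divide by $A$. ∎

## B Proof of Theorem 1

**(a)** Write $f=\int\beta\cdot\varphi\,d\tau$ with $\|\beta\|_{L^2(\tau)}\le D$. Set
$$J=D\sqrt{M/u},\qquad\beta'=\beta\,\mathbf 1\{|\beta|\le J\},\qquad\tilde w=M^{-1/2}(\beta'(\omega_i))_{i\le M}.$$
Since $e^y\le1+(e-1)y$ on $[0,1]$, we have $\mathbb E\exp(M|\tilde w|^2/J^2)\le e^{(e-1)u}$. By Markov's inequality, $|\tilde w|^2\le eD^2$ with probability at least $1-e^{-u}$.

The function $f'=\int\beta'\cdot\varphi\,d\tau$ satisfies $\|f-f'\|_\infty\le RD^2/J=RD\sqrt{u/M}$. Apply Proposition 1 in $L^2(\rho_{\mathcal X})$ to $\beta'(\omega_i)\cdot\varphi(\cdot,\omega_i)$, with $K=RJ$ and $v=RD$. With probability at least $1-2e^{-u}$,
$$\|g_{\tilde w}-f'\|_2\le(2+\sqrt2)RD\sqrt{u/M}.$$
Adding the two errors proves (a), because $3e^{-u}=\xi$.

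**(b)** The optimality condition for $g_\lambda$ gives the representation $g_\lambda=\int\beta\cdot\varphi\,d\tau$ with
$$\beta(\omega)=-\lambda^{-1}\mathbb E[\ell_X'(g_\lambda(X))\varphi(X,\omega)],\qquad\|\beta\|_{L^2(\tau)}=\|g_\lambda\|_{\mathcal H}\le B.$$
By smoothness, $\mathbb E\,\ell_X'(g_\lambda(X))^2\le2L(\mathcal L(g_\lambda)-\mathcal L(g_*))\le L\lambda B^2$. Hence $|\beta|\le RB\sqrt{L/\lambda}\le B\sqrt{M/u}$, and the construction in (a) with $D=B$ involves no truncation. This fact and the optimality of $w_\lambda$ give
$$\lambda\tilde w=-\mathbb E[\ell_X'(g_\lambda(X))\Phi(X)],\qquad\lambda w_\lambda=-\mathbb E[\ell_X'(g_{M,\lambda}(X))\Phi(X)].$$

Let $h=g_{\tilde w}-g_\lambda$ and $\Delta(x)=\ell_x'(g_{M,\lambda}(x))-\ell_x'(g_\lambda(x))$. Since $\ell_x'$ is nondecreasing and $L$-Lipschitz, $\Delta\cdot(g_{M,\lambda}-g_\lambda)\ge\Delta^2/L$ pointwise. Therefore
$$\lambda|w_\lambda-\tilde w|^2=-\mathbb E[\Delta\cdot(g_{M,\lambda}-g_\lambda-h)]\le-\frac{\|\Delta\|_2^2}L+\|\Delta\|_2\|h\|_2\le\frac L4\|h\|_2^2.$$
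It follows that $\|g_{M,\lambda}-g_\lambda\|_\infty\le\|h\|_\infty+\frac R2\sqrt{L/\lambda}\,\|h\|_2$. By (a), $\|h\|_2\le5RB\sqrt{u/M}$ and $\|h\|_+\le3B$. Bounding $\|h\|_\infty$ by Assumption 3 completes the proof. ∎

## C Proof of Theorem 2

The map $(\omega_i)_i\mapsto(\sum_i|\omega_i|^{2\nu})^{1/(2\nu)}$ is a $1$-Lipschitz function of a Gaussian vector, and its mean is $O(M^{1/(2\nu)})$. By Gaussian concentration, with probability at least $1-e^{-u}$ it exceeds its mean by at most $O(\sqrt u)=O(M^{1/(2\nu)})$. On this event, the moments of order at most $2\nu$ of $\tau^+=\tau+M^{-1}\sum_i\delta_{\omega_i}$ are bounded independently of $M$ and $\xi$.

Every $f\in\mathcal H_M^+$ has the form $\int\beta\cdot\varphi\,d\tau^+$ with $\|\beta\|_{L^2(\tau^+)}=\|f\|_+$. By Cauchy–Schwarz, all its derivatives of order at most $\nu$ are uniformly $O(\|f\|_+)$. So $\|f\|_{W^{\nu,2}(\mathcal D)}=O(\|f\|_+)$, where $\mathcal D$ is the open set in the statement.

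On a set with the cone condition, the Gagliardo–Nirenberg inequality (Adams and Fournier, 2003, Theorem 5.8) states that, for $\nu>d/2$,
$$\|f\|_{L^\infty(\mathcal D)}\le c\,\|f\|_{W^{\nu,2}(\mathcal D)}^{d/(2\nu)}\|f\|_{L^2(\mathcal D)}^{1-d/(2\nu)}.$$
The lower bound on the density gives $\|f\|_{L^2(\mathcal D)}=O(\|f\|_2)$, and the claim follows. ∎

## D Proof of Theorem 3

In this section, $\lesssim$ hides constants that depend only on $l,\kappa,R,C,B,p,s$. We take $c_0\le1$ and write
$$\varepsilon=\lambda^{(s-p)/2}\le c_0^{(s-p)/2}\,m\le1.$$

The first lemma extends Assumption 3 to differences involving $g_*$. The condition $s>p$ plays the same role as in the uniform-norm regression bounds of Fischer and Steinwart (2020).

**Lemma 1.** On the event of Assumption 3, for every $w$,
$$\|g_w-g_*\|_\infty\lesssim\big(|w|+\lambda^{(s-1)/2}\big)^p\big(\|g_w-g_*\|_2^2+\lambda^s\big)^{(1-p)/2}.$$

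*Proof.* For $\mu\in(0,1]$, Assumptions 3 and 4 give
$$\|f_\mu-f_{\mu/2}\|_\infty\lesssim\mu^{p(s-1)/2}\mu^{(1-p)s/2}=\mu^{(s-p)/2}.$$
Sum over $\mu=2^{-i}\lambda$, $i\ge0$. Since $s>p$ and $f_\mu\to g_*$ in $L^2$, we obtain $\|f_\lambda-g_*\|_\infty\lesssim\varepsilon$. The right-hand side of the lemma is at least $\varepsilon$.

It remains to apply Assumption 3 to $g_w-f_\lambda$, using
$$\|g_w-f_\lambda\|_+\le|w|+B\lambda^{(s-1)/2},\qquad\|g_w-f_\lambda\|_2\le\|g_w-g_*\|_2+B\lambda^{s/2}.\qquad∎$$

The second lemma is a quantitative form of the central condition (van Erven et al., 2015). It needs no bound on $g$. Put $b=\max_yl(0,y)+GB$, so that $l(g_*(x),y)\le b$. Put $V_0=\max\{1,4b/\kappa\}$. For $V\ge V_0$, define
$$\theta=\frac\kappa{2G^2V},\qquad\chi(r)=\min\{r^2,r,V\},\qquad Q(g)=\mathbb E\,\chi(|g(X)-g_*(X)|).$$
Assumptions 1 and 6 imply $\kappa\le G$.

**Lemma 2.** For every measurable $g$ and every $\theta'\in[0,\theta]$,
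$$\mathbb E\exp\big(-\theta'[l(g(X),Y)-l(g_*(X),Y)]\big)\le\exp\big(-\theta'\kappa Q(g)/8\big).$$

*Proof.* Condition on $X=x$, and write $\mathbb E_x$ for the conditional expectation. Let $Z(\zeta)=l(\zeta,Y)-l(g_*(x),Y)$ and $r=|\zeta-g_*(x)|$.

Suppose first that $r\le V$. Assumption 6 and convexity give $\mathbb E_xZ(\zeta)\ge\kappa\chi(r)$. We also have $Z(\zeta)^2\le G^2r^2\le G^2V\chi(r)$ and $|\theta Z(\zeta)|\le1/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_xe^{-\theta Z(\zeta)}\le1-\theta\kappa\chi(r)+\theta^2G^2V\chi(r)\le e^{-\theta\kappa\chi(r)/2}.$$

Now suppose that $r>V$, and let $\zeta'$ lie between $g_*(x)$ and $\zeta$ at distance $V$ from $g_*(x)$. If $Z(\zeta')\ge0$, convexity gives $Z(\zeta)\ge Z(\zeta')$. Otherwise, $l\ge0$ gives $Z(\zeta)\ge-b\ge Z(\zeta')-b$. Thus $Z(\zeta)\ge Z(\zeta')-b$ always holds, and
$$\mathbb E_xe^{-\theta Z(\zeta)}\le e^{\theta b-\theta\kappa V/2}\le e^{-\theta\kappa V/4}.$$

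In both cases $\mathbb E_xe^{-\theta Z(\zeta)}\le e^{-\theta\kappa\chi(r)/4}\le1-\theta\kappa\chi(r)/8$, because $\theta\kappa V\le1$. Integrating over $x$ proves the claim for $\theta'=\theta$. Jensen's inequality gives it for smaller $\theta'$. ∎

*Proof of Theorem 3.*

**Step 1: a comparator.** Apply Theorem 1(a) to $f_\lambda$ with $D=B\lambda^{(s-1)/2}$. Fix features for which both its conclusion and the inequality of Assumption 3 hold. This event has probability at least $1-2\xi$ and does not depend on $t$. Since $u/M\le\lambda$, the function $\tilde g=g_{\tilde w}$ satisfies
$$\|\tilde g-g_*\|_2^2+\lambda|\tilde w|^2\lesssim\lambda^s.\tag{2}$$
By Lemma 1, $\|\tilde g-g_*\|_\infty\lesssim\varepsilon$. This norm is therefore at most $1$ when $c_0$ is small enough.

**Step 2: from regret to distance.** We use an online-to-batch argument in the manner of Kakade and Tewari (2009), with Lemma 2 supplying the concentration. Fix $V\ge V_0$. Write $g_j=g_{w_j}$ and
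$$Z_j=l(g_j(x_j),y_j)-l(g_*(x_j),y_j),\qquad\tilde Z_j=l(\tilde g(x_j),y_j)-l(g_*(x_j),y_j).$$
Put $\theta_j=\theta n\alpha_j/2\le\theta$. The function $g_j$ depends only on earlier samples, so successive conditioning and Lemma 2 give
$$\mathbb E\exp\Big(\sum_j\theta_j\big(\kappa Q(g_j)/8-Z_j\big)\Big)\le1.$$

For the comparator, $|\theta_j\tilde Z_j|\le1/2$ and $\mathbb E\tilde Z_j^2\le G^2\|\tilde g-g_*\|_2^2$. Smoothness and $\ell_x'(g_*(x))=0$ give $\mathbb E\tilde Z_j\le\frac L2\|\tilde g-g_*\|_2^2$. As $\theta_jG^2\le\kappa/2$, we get
$$\mathbb Ee^{\theta_j\tilde Z_j}\le\exp\Big(\theta_j\frac{L+\kappa}2\|\tilde g-g_*\|_2^2\Big).$$

By Markov's inequality, outside an event of probability $2\exp(-\theta n\lambda^s/2)$ we have both
$$\frac\kappa8\sum_j\alpha_jQ(g_j)\le\sum_j\alpha_jZ_j+\lambda^s,\qquad\sum_j\alpha_j\tilde Z_j\le\frac{L+\kappa}2\|\tilde g-g_*\|_2^2+\lambda^s.$$
Since $n\ge\max\{\gamma,\lambda^{-1-s}\}$, Proposition 3 with $w=\tilde w$ gives
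$$\sum_j\alpha_j\Big(Z_j+\frac\lambda2|w_j|^2\Big)\le\sum_j\alpha_j\tilde Z_j+\lambda|\tilde w|^2+8G^2R^2\lambda^s.$$
Set $N_j=|w_j|+\lambda^{(s-1)/2}$ and $K_j=Q(g_j)+\lambda^s$. The last three inequalities and (2) show that, outside the same event,
$$\sum_j\alpha_jN_j^2\lesssim\lambda^{s-1},\qquad\sum_j\alpha_jK_j\lesssim\lambda^s.$$
By concavity, whenever $a,a'\ge0$ and $a+a'\le1$,
$$\sum_j\alpha_jN_j^{2a}K_j^{a'}\lesssim\lambda^{a(s-1)+a's}.\tag{3}$$

**Step 3: the uniform norm.** Let $U_j=\|g_j-g_*\|_\infty$. Since $r^2=\chi(r)\max\{1,r,r^2/V\}$, Lemma 1 yields
$$U_j\lesssim N_j^p\big(K_j\max\{1,U_j,U_j^2/V\}\big)^{(1-p)/2}.\tag{4}$$
Choose $V=V_0\lambda^{-\max\{0,1-s-p\}}$. We split the indices $j$ according to the size of $U_j$ and use (3) to bound each contribution to $\sum_j\alpha_jU_j$.

- If $U_j\le1$, then $U_j\lesssim N_j^pK_j^{(1-p)/2}$. These indices contribute $\lesssim\varepsilon$.
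- If $1<U_j\le V$, then $U_j\lesssim N_j^{2p/(1+p)}K_j^{(1-p)/(1+p)}$. These indices contribute $\lesssim\varepsilon^{2/(1+p)}\le\varepsilon$.
- If $U_j>V$ and $p>1/2$, then $U_j\lesssim N_jK_j^{(1-p)/(2p)}$. These indices contribute $\lesssim\varepsilon^{1/p}\le\varepsilon$.
- If $U_j>V$ and $p\le1/2$, then (4) gives $U_j^p\lesssim N_j^p(K_j/V)^{(1-p)/2}$. Also $U_j\le R|w_j|+B\lesssim N_j$, so $U_j^{1-2p}\lesssim N_j^{1-2p}$. Multiplying these bounds gives $U_j\lesssim N_j(K_j/V)^{1/2}$. Since $V\ge\lambda^{s+p-1}$, these indices contribute $\lesssim\lambda^{s-1/2}V^{-1/2}\le\varepsilon$.

Hence $\|\bar g_{t+1}-g_*\|_\infty\le\sum_j\alpha_jU_j\lesssim\varepsilon$. For $c_0$ small enough this norm is less than $m$, and Assumption 5 gives $\mathcal E(\bar g_{t+1})=0$. On the exceptional event we use $\mathcal E\le1$. As $\theta\lambda^s\gtrsim\lambda^{\max\{s,1-p\}}$, the first bound follows.

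**Step 4: the vote.** Apply Step 2 with $V=V_0$, so that $\theta\gtrsim1$. From (4),
$$U_j\lesssim N_j^pK_j^{(1-p)/2}\max\{1,U_j\}^{1-p},$$
and therefore $\min\{U_j,1\}\lesssim N_j^pK_j^{(1-p)/2}$. By (3), $\sum_j\alpha_j\min\{U_j,1\}\lesssim\varepsilon$, so this sum is less than $m/2$ for $c_0$ small enough. The indices with $U_j\ge m$ then carry less than half of the weight. Every other iterate has the Bayes sign almost everywhere, so $\mathcal E(\hat g_{t+1})=0$. This proves the second bound. ∎

## E Proof of Theorem 4

**Construction.** If $s>p$, let $v=m^{1/(s-p)}$. If $s\le p$, choose any $v\in(0,1/10]$ with $2v^2M\le\log\frac1{2\xi}$. Put $r=mv^p$. In both cases,
$$v\le1/10,\qquad r\le\min\{m,v^s\},\qquad(1-v^2)^M\ge e^{-2v^2M}\ge2\xi.$$

Let $\mathcal X=\{x_0\}\cup\{-1,1\}^3$. Give $x_0$ a mass $q$ with $0<q\le q_0:=v^{2p}/4$, and spread the remaining mass uniformly over the cube. Let $z_1,z_2,z_3$ be the coordinate functions on the cube, extended by zero at $x_0$.

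Take $\Omega=\{1,2,3,4\}$ with probabilities $\tau_1=\tau_2=(1-v^2)/2$ and $\tau_3=\tau_4=v^2/2$. The features $\psi_i=\varphi(\cdot,i)$ are
$$\psi_1=\mathbf 1_{\rm cube},\qquad\psi_2=v^{1-p}\mathbf 1_{x_0}+vz_1,\qquad\psi_3=z_2-z_1,\qquad\psi_4=z_3-z_1.$$
Define $\rho^\pm$ by $\rho^\pm(1|x)=\sigma(g^\pm(x))$, where
$$g^\pm=4m\psi_1+r\psi_4\pm r(\psi_2/v+\psi_3).$$
Thus $g^\pm(x_0)=\pm m$, and on the cube
$$g^\pm=4m+r(z_3-z_1\pm z_2)\in[m,7m].$$

**Both problems belong to $\mathcal P_m$.** Assumptions 2, 5 and 6 and the bound $\|g^\pm\|_\infty\le3$ are immediate.

For Assumption 4, we use $\|\sum_ic_i\psi_i\|_{\mathcal H}^2\le\sum_ic_i^2/\tau_i$. It gives $\|4m\psi_1\|_{\mathcal H}^2\le1$ and $\|g^\pm\|_{\mathcal H}^2\le1+7v^{2s-2}$. Moreover,
$$\|g^\pm-4m\psi_1\|_2^2\le3r^2+qm^2\le4v^{2s}.$$
Take $f_\lambda=4m\psi_1$ for $\lambda\ge v^2$, and $f_\lambda=g^\pm$ for $\lambda<v^2$. In either case the quantity in Assumption 4 is at most $8\lambda^s$.

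For Assumption 3, note that $k+k_M=\sum_i\tau_i^+\psi_i\otimes\psi_i$ with $0<\tau_i^+\le2$, whatever the draw. So every $f\in\mathcal H_M^+$ can be written as $\sum_ic_i\psi_i$ with $|c_2|\le3\|f\|_+$, and $\|f\|_\infty\le3\|f\|_+$. On the cube,
$$f=c_1+d_1z_1+d_2z_2+d_3z_3,\qquad d_1+d_2+d_3=vc_2.$$
Since $\|f\|_2^2\ge\frac12(c_1^2+d_1^2+d_2^2+d_3^2)$, both $\max_{\rm cube}|f|$ and $v|c_2|$ are at most $3\|f\|_2$. Hence $|f|\le3\|f\|_+^p\|f\|_2^{1-p}$ on the cube. At the remaining point,
$$|f(x_0)|=|c_2|^p(v|c_2|)^{1-p}\le3\|f\|_+^p\|f\|_2^{1-p}.$$

We will use three further facts.

- Misclassifying $x_0$ costs excess error $q\tanh(m/2)\ge0.4\,qm$.
- The KL divergence between Bernoulli laws with means $\sigma(\zeta)$ and $\sigma(\zeta')$ is at most $(\zeta-\zeta')^2/8$, because $\sigma'\le1/4$.
- The event $E$ that neither feature 3 nor feature 4 is drawn has probability at least $2\xi$.

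**(a)** Let $t\ge4/r^2$ and $q=1/(m^2t)\le q_0$. On $E$, the vector $\Phi(x)$ is a function of $z_1(x)\in\{-1,0,1\}$. The symmetry $z_2\mapsto-z_2$ shows that the laws of $(z_1(X),Y)$ under $\rho^+$ and $\rho^-$ differ only in the label distribution at $x_0$. The KL divergence between the learner's observations in the two problems is therefore at most $tqm^2/2=1/2$.

By Proposition 2, for each draw of features in $E$, the learner misclassifies $x_0$ with probability at least $1/4$ under one of $\rho^\pm$. One fixed sign has this property on a set of draws of probability at least $\mathbb P(E)/2\ge\xi$. For these draws,
$$\mathbb E\,\mathcal E(h_t)\ge\frac{qm}{10}=\frac1{10mt}.$$

**(b)** Take $\rho^+$ with $q=q_0$, and work on $E$. If feature 2 is not drawn, every $g_w$ vanishes at $x_0$ and misclassifies it.

Otherwise, let $\hat\tau_i$ be the empirical frequency of feature $i$. Then $g_{M,\lambda}=c_1\psi_1+c_2\psi_2$, where $(c_1,c_2)$ minimizes
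$$\mathcal L(c_1\psi_1+c_2\psi_2)+\frac\lambda2\Big(\frac{c_1^2}{\hat\tau_1}+\frac{c_2^2}{\hat\tau_2}\Big),$$
with $c_1$ omitted if $\hat\tau_1=0$. For every $c_1$, the derivative in $c_2$ at $c_2=0$ equals
$$-(1-q)\,v\,\mathbb E_{\rm cube}[\sigma(g^+)z_1]-q\,v^{1-p}\big(\sigma(m)-\tfrac12\big)\ \ge\ \frac34\cdot\frac{vr}5-\frac{vr}{16}\ >\ 0.$$
Here we used $\sigma'\ge1/5$ on $[0,0.7]$ and $\sigma(m)-1/2\le m/4$. By convexity the minimizer has $c_2<0$, so $g_{M,\lambda}(x_0)<0$.

Take expectations in Proposition 3 with $w=w_\lambda$. By Jensen's inequality and the strong convexity of $F$, the average $\sum_j\alpha_jw_j$ converges to $w_\lambda$ in mean square. Hence $\bar g_{t+1}$ misclassifies $x_0$ with probability tending to one.

**(c)** Take $q=q_0$. Then
$$\mathrm{KL}(\rho^+\|\rho^-)\le\tfrac18\|g^+-g^-\|_2^2\le\tfrac18(4r^2+4q_0m^2)\le r^2=m^{2s/(s-p)}.$$
By Proposition 2, any learner misclassifies $x_0$ with probability at least $e^{-r^2t}/4$ under one of the two laws. The claim follows with $a_m=q_0m/10$. ∎

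## F Proof of Corollary 1

Choose an integer $\nu>d/2$ such that $p=d/(2\nu)$ satisfies $2/(1-p)\le2+\varsigma$. Theorem 2 gives Assumption 3 with $C$ independent of $\delta$, $\xi$ and $M$. The other assumptions hold with $G=R=1$, $L=1/4$, $s=1$, $m=\delta$ and $\kappa=e^{-B-1}/8$. Apply Theorem 3 with $\lambda=c_0\delta^{2+\varsigma}$. ∎
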